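# Near-optimality of multilevel splitting with Gaussian moves and well-chosen levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Multilevel splitting estimates a small probability $p=\mu(A)$ from draws of $\mu$ and of $\mu$-symmetric Markov kernels. Its output is nonnegative and unbiased whatever the law and the kernels are. We ask how many draws another estimator with these two properties could save. For every event, we prove a lower bound in terms of a one-step quantity: the best probability with which most points of $A$ can hit a common target as rare as $A$. For the Gaussian law and its autoregressive kernels, we then show that there exist levels with which the standard splitting algorithm nearly attains this bound. The loss is a constant factor in the accuracy $\varepsilon$, and a factor in the cost which is polynomial in $\log(1/p)$, $1/\varepsilon$, the number of step sizes and the inverse of the smallest one. It does not depend on the dimension, and no regularity or mixing assumption is made on the event. The levels depend on the event, and we do not claim that they are easy to compute. With fixed dimension and step size, we obtain the exact exponent of the optimal cost for events concentrating at a given normalized distance from the origin. For general symmetric kernels, splitting can be exponentially worse than optimal for every choice of levels.

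**Keywords** Rare event · Multilevel splitting · Subset simulation · Lower bound · Hypercontractivity · Filling scheme

## 1 Introduction

Crude Monte Carlo needs about $1/p$ samples to estimate a small probability $p=\mu(A)$. *Multilevel splitting* tries to do better by driving a population of particles through a decreasing sequence of sets which ends with $A$. For a static law $\mu$, the method goes back to Au and Beck (2001), and it is an instance of the samplers of Del Moral et al. (2006).

We start from the version of Cérou et al. (2012), in which a particle proposes a move from a $\mu$-symmetric kernel and refuses it if it leaves the current set. These authors optimize the variance of an idealized algorithm, where the moves give independent samples. For Gaussian $\mu$, they observe a performance close to the ideal one with the move $x\mapsto(x+\alpha W)/\sqrt{1+\alpha^2}$, where $W$ is standard Gaussian. This move is also known as the preconditioned Crank-Nicolson proposal (Cotter et al. 2013), and it is widely used in reliability (Papaioannou et al. 2015). Their analysis leaves two questions open. How many moves does a given event really require? Could a different algorithm make much better use of the same moves?

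Existing results address these questions inside a fixed class of methods, or in the worst case. Le Fay et al. (2026) bound the cost of sequential Monte Carlo samplers for a given sequence of laws under mixing assumptions, and their lower bound concerns the waste-free sampler itself. Webber et al. (2020) find the best variance among weighted ensemble schemes, which split and kill trajectories of the unmodified kernel. Chatterjee and Diaconis (2018) determine the sample size of importance sampling with a given proposal. Bressan et al. (2018) prove lower bounds for general estimators of stationary probabilities, on specially constructed chains.

For rare events of Markov processes, good levels are known to come from the committor function, or from subsolutions in a large deviation regime (Dean and Dupuis 2009; Cérou et al. 2019). We are not aware of a corresponding result for arbitrary static events, where the dynamics itself changes with the levels.

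Here we compare splitting with all nonnegative estimators that do not overestimate the probability on average, whichever law and symmetric kernels they are run with. We attach to each event an index $\eta$, which involves a single transition. Every such estimator needs a number of draws of order at least $1/\eta$. For Gaussian moves, splitting with suitable levels needs no more, up to the losses stated in the abstract. In other words, the step into $A$ is essentially the only obstacle. The levels come from an existence proof, and the comparison does not cover methods that rely on the formula of the Gaussian density, such as importance sampling.

Section 2 sets up the comparison. Section 3 states the two bounds. Section 4 discusses the role of the kernel, and Sect. 5 computes the optimal cost in fixed dimension, including for a watermarking example. The proofs are in the Appendix.

## 2 The fixed-levels method and its competitors

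### 2.1 Setting

A *model* is a law $\mu$ together with $q\ge1$ Markov kernels $K_1,\dots,K_q$ such that each measure $\mu(dx)K_j(x,dy)$ is symmetric. Several kernels are allowed because Cérou et al. (2012, Sect. 4.3) recommend changing the step size during the run. We put
$$K=\frac1q\sum_{j=1}^qK_j,\qquad Q(dx,dy)=\mu(dx)K(x,dy).$$
We write $\mu_S=\mu(\cdot\,|S)$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$. The event $A$ is measurable, with $p=\mu(A)\in(0,1/2]$, and the accuracy is $\varepsilon\in(0,1/100]$. The letters $C$ and $c$ denote positive absolute constants.

In the *Gaussian model*, $\mu=\mathcal N(0,I_d)$ and
$$K_j(x,\cdot)=\mathcal N\big(\rho_jx,(1-\rho_j^2)I_d\big),\qquad \rho_j=(1+\alpha_j^2)^{-1/2},$$
with step sizes $\alpha_j>0$. We then set $\rho=\max_j\rho_j$ and $\gamma=1-\rho^2$.

An *algorithm* makes a sequence of calls, each of which returns a fresh draw from $\mu$ or from some $K_j(x,\cdot)$. It may choose $j$ and $x$ in any adaptive and randomized way. It stops after $T$ calls, with $T$ almost surely finite in every model, and returns $\hat p$. All other computations are free, and the algorithm may be designed with full knowledge of $A$ and of the true model.

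We call an algorithm *$\varepsilon$-admissible* if

(i) $\hat p\ge0$, and $\mathbb E'[\hat p]\le(1+\varepsilon)\mu'(A)$ when it is run in any model $(\mu',K'_1,\dots,K'_q)$ on the same space;

(ii) $\mathbb E|\hat p/p-1|\le\varepsilon$ in the true model.

Condition (i) holds for every nonnegative estimator that is unbiased in all models. It prevents an algorithm from returning a stored answer. We denote by $T_*(\varepsilon)$ the infimum of $\mathbb E[T]$, in the true model, over all $\varepsilon$-admissible algorithms.

### 2.2 The algorithm

Let $A_0\supset A_1\supset\dots\supset A_n=A$, where $A_0$ is the whole space. Any such sequence consists of level sets of a score function, for instance $\sum_k\mathbf 1_{A_k}$. Put $\mu_k=\mu_{A_k}$ and $p_k=\mu_k(A_{k+1})$. The kernel $M_k$ on $A_k$ proposes a move from $K$ and refuses it if it leaves $A_k$, so it is $\mu_k$-symmetric. The following is the fixed-levels method of Cérou et al. (2012), with $m$ moves per level.

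**Algorithm 1**

*Parameters.* The sets $A_k$ and two integers $N,m$.

*Initialization.* Take $N$ independent particles with law $\mu$.

*Iterations.* For $k=0,\dots,n-1$:

1. Record the fraction $\hat p_k$ of particles in $A_{k+1}$. If it is zero, return $0$.
2. Replace each particle outside $A_{k+1}$ by a copy of a uniformly chosen particle inside.
3. If $k<n-1$, move the particles independently according to $M_{k+1}^m$.

*Output.* $\hat p=\hat p_0\cdots\hat p_{n-1}$.

This algorithm is unbiased in every model, so it satisfies (i). Let $T_{\rm split}(\varepsilon)$ be the least budget $N(1+(n-1)m)$ for which some choice of the parameters also gives (ii). Clearly $T_*(\varepsilon)\le T_{\rm split}(\varepsilon)$.

### 2.3 Error analysis

The sets $A_k$ may consist of many pieces which hardly communicate, so we cannot rely on a spectral gap. The next bound only asks that $M_k^m$ carry $\mu_{k+1}$ close to $\mu_k$.

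**Proposition 1** *In any model, Algorithm 1 satisfies*
$$\mathbb E\Big|\frac{\hat p}p-1\Big|\le\sum_{k=0}^{n-1}\frac1{\sqrt{Np_k}}+\sum_{k=1}^{n-1}\ \sup_{|f|\le1}\big|\mu_{k+1}(M_k^mf)-\mu_k(M_k^mf)\big|.$$

## 3 The optimal cost

### 3.1 A one-step index

Let $\Psi$ be the set of measurable functions $\psi$ with $0\le\psi\le1$ and $\mu(\psi)\le p$. These are the randomized targets that are at least as rare as $A$. For $0<\delta\le1/2$, define
$$\eta_\delta=\sup\big\{\eta>0:\ \mu_A(K\psi<\eta)\le\delta\text{ for some }\psi\in\Psi\big\}.$$
Thus $\eta_\delta$ is the best probability with which all but a fraction $\delta$ of $A$ can hit one such target in one step. We have $p\le\eta_\delta\le1$, the first inequality coming from the constant function $\psi=p$.

### 3.2 Lower and upper bounds

The first result holds for any kernels, including on discrete spaces.

**Theorem 1** *In any model and for any event,*
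$$T_*(\varepsilon)\ge\frac{\varepsilon}{8q\,\eta_{50\varepsilon}}.$$

The proof builds a second model whose draws are hard to distinguish from the true ones, but in which $A$ is noticeably rarer.

In general a single transition says little about the cost. For the identity kernel, $\eta_\delta=1$ although the moves are useless. Our main result is that for Gaussian moves the index does determine the cost, and that Algorithm 1 attains it.

**Theorem 2** *In the Gaussian model, let $\ell=\log\frac1{p\gamma\varepsilon}$. For every dimension $d$ and every Borel set $A$,*
$$T_{\rm split}(\varepsilon)\le\frac{C\,\ell^{17}}{\gamma^4\varepsilon^7}\cdot\frac1{\eta_{\varepsilon/50}}.$$

Applying Theorem 1 at accuracy $\varepsilon/2500$ eliminates the index.

**Corollary 1** *In the Gaussian model, for every $d$ and every Borel set $A$,*
$$T_*(\varepsilon)\le T_{\rm split}(\varepsilon)\le\frac{C\,q\,\ell^{17}}{\gamma^4\varepsilon^8}\;T_*(\varepsilon/2500).$$

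The proof of Theorem 2 has two parts. First we extend one transition, from $A$ to a good target, into a random path which ends in the bulk of $\mu$. The path alternates between noisier and noisier copies of the two endpoints of that transition. Its covariance is chosen so that no later step is harder than the first one.

Next we let these paths deposit their mass under a ceiling on the density, and we halve the ceiling repeatedly. The regions filled in this way are the levels. The pieces of path between two deposits show that the particles can pass from one level to the next.

**Remarks**

1. The levels depend on $A$ through Gaussian convolutions, and they may be very irregular. Like the committor, they provide a benchmark, not a recipe.
2. The exponents in Theorem 2 have not been optimized. The result is meant to identify powers of $1/p$, and to decide whether a cost polynomial in $\log(1/p)$ is possible.
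3. Theorem 2 uses only the uniform mixture $K$. With suitable levels, no adaptive choice among the $q$ step sizes gains more than the factor in Corollary 1.
4. The proof of Theorem 1 uses (i) in a single alternative model. It therefore also applies to a biased nonnegative estimator, provided that its mean relative error is at most $\varepsilon$ in both models.

## 4 The role of the kernel

### 4.1 Step size

No Gaussian event is much easier than a half-space.

**Proposition 2** *In the Gaussian model, let $\kappa=(1-\rho)/(1+\rho)$. Every event satisfies $\eta_\delta\le2p^\kappa$, and hence*
$$T_*(\varepsilon)\ge\frac{\varepsilon}{16q}\,p^{-\kappa}.$$
*A half-space satisfies $\eta_\delta\ge c\,p^\kappa/\big(q\sqrt{\log(1/p)}\big)$.*

With fixed step sizes, the cost is thus at least a power of $1/p$, whatever the event and the admissible algorithm. By Theorem 2 the exponent $\kappa$ is sharp. For a small step $\alpha$ we have $\kappa\sim\alpha^2/4$. So, for fixed $q$ and $\varepsilon$, a cost polynomial in $\log(1/p)$ requires
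$$\min_j\alpha_j^2=O\Big(\frac{\log\log(1/p)}{\log(1/p)}\Big).$$

### 4.2 General symmetric kernels

Corollary 1 is not a consequence of symmetry alone. Nested sets cannot concentrate the particles on a passage that is much rarer than the event itself.

**Proposition 3** *There are finite models with $q=1$, and events with $p\to0$, such that*
$$T_*(\varepsilon)\le\frac{C\log^2(1/p)}{\varepsilon^2}\qquad\text{and}\qquad T_{\rm split}(\varepsilon)\ge\frac1{18p}.$$

## 5 Applications

### 5.1 The exact exponent in fixed dimension

In fixed dimension, the exponent depends only on the distance from the origin at which the event occurs.

**Theorem 3** *In the Gaussian model, fix $d$, $\varepsilon$ and a single step size. Consider events with $p\to0$ such that $\|x\|/\sqrt{2\log(1/p)}$ converges in $\mu_A$-probability to some $a\in[0,1]$. Then both $T_*(\varepsilon)$ and $T_{\rm split}(\varepsilon)$ equal $p^{-\chi(a)+o(1)}$, where*
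$$\chi(a)=1-a^2+\frac{(a-\rho)_+^2}{1-\rho^2}.$$

The exponent decreases from $\chi(0)=1$ to $\chi(1)=\kappa$.

### 5.2 Acceptance rates

One might expect the optimal cost to be the inverse of the acceptance rate inside $A$. It can be polynomially smaller. Fix $0<a<1$, and consider in $\mathbb R^2$ the event
$$A=\big\{x_1\ge a\sqrt{2\log(1/p)},\ |x_2|\le h\big\},$$
where $h=p^{1-a^2+o(1)}$ is chosen so that $\mu(A)=p$. The two coordinates move independently, so from a typical point of $A$ we have $K(x,A)=p^{1-a^2+\kappa a^2+o(1)}$. Since $(a-\rho)_+<a(1-\rho)$, this exponent is strictly larger than $\chi(a)$. The better target found in the proof of Theorem 3 is reached farther from the origin than the event.

### 5.3 Zero-bit watermarking

The false alarm region studied by Cérou et al. (2012) is the double cone $A=\{|x\cdot u|\ge L\|x\|\}$, where $u$ is a unit vector. Under $\mu_A$, the variable $\|x\|^2$ keeps its chi-square law, so it is at most $d$ with probability greater than $1/2$. Formula (9) below gives $K\psi(x)\le p\gamma^{-d/2}e^{\|x\|^2/2}$ for $\psi\in\Psi$. Hence $\eta_\delta\le p(e/\gamma)^{d/2}$, and
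$$T_*(\varepsilon)\ge\frac{\varepsilon}{8q}\Big(\frac\gamma e\Big)^{d/2}\frac1p.$$

When $L\to1$ with the dimension, the accuracy and the step sizes fixed, no admissible algorithm gains more than a constant factor over crude Monte Carlo. Reducing the step size is then a necessity. For the values $d=20$ and $\alpha=0.3$ of that paper, $(e/\gamma)^{d/2}\approx1.5\cdot10^{15}$, so this barrier is not yet active in its experiments at $p\approx5\cdot10^{-11}$.

## Appendix: Proofs

We use the hypercontractivity theorem of Nelson (1973) in the following form. Let $U,V$ be jointly Gaussian standard vectors with cross-covariance $\vartheta I_d$. If $1<a\le b$ and $\vartheta^2\le(a-1)/(b-1)$, then
$$\big\|\mathbb E[f(U)\mid V]\big\|_b\le\|f(U)\|_a.\tag{1}$$

### Proof of Proposition 1

Let $Z_k=\hat p_0\cdots\hat p_{k-1}$, with $Z_0=1$ and $Z_k=0$ after extinction. For $k\ge1$, let $\pi_k$ be the empirical law of the particles after their selection in $A_k$ and before they move. The conditional mean of $\pi_k$ is the empirical law of the survivors, and $M_k$ preserves $\mu_k$. By induction we get the usual identity
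$$\mathbb E[Z_k\pi_k(f)]=\mu(f\mathbf 1_{A_k}).\tag{2}$$

Put $g_k=M_k^m\mathbf 1_{A_{k+1}}$. Given the past up to this selection, $N\hat p_k$ is a sum of independent Bernoulli variables, with total mean $N\pi_k(g_k)$. By (2) and the Cauchy-Schwarz inequality,
$$\begin{aligned}\mathbb E|Z_{k+1}-p_kZ_k|&\le\mathbb E\Big[Z_k\sqrt{\pi_k(g_k)/N}\Big]+\mathbb E\big[Z_k\pi_k(|g_k-p_k|)\big]\\&\le\sqrt{\mu(A_k)\mu(A_{k+1})/N}+\mu(A_k)\,\mu_k(|g_k-p_k|).\end{aligned}$$
For $k=0$ the same bound holds without the last term. Divide by $\mu(A_{k+1})$ and sum over $k$. By symmetry, $g_k/p_k$ is the density of $\mu_{k+1}M_k^m$ with respect to $\mu_k$. Hence $\mu_k(|g_k/p_k-1|)$ equals the supremum in the statement. □

### Proof of Theorem 1

Let $\delta=50\varepsilon$ and $\eta>\eta_\delta$. Every $\psi\in\Psi$ satisfies $\mu_A(K\psi<\eta)>\delta$, so
$$\max_{0\le\phi\le\mathbf 1_A}\Big\langle\phi,\,1-\frac{K\psi}{2\eta}\Big\rangle\ge\frac{\delta p}2.$$
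Both $\phi$ and $\psi$ range over weakly compact convex subsets of $L^2(\mu)$, and the expression is affine and weakly continuous in each of them. By the minimax theorem (Sion 1958), one function $\phi_0$ works for all $\psi$. Therefore
$$\mu(\phi_0)\ge\delta p/2,\qquad\langle K\phi_0,\psi\rangle\le2\eta\,\mu(\phi_0)\quad\text{for all }\psi\in\Psi.\tag{3}$$

Let $G=\{K\phi_0>2\eta\}$. Then $\mu(G)\le p$, since otherwise $\psi=p\mathbf 1_G/\mu(G)$ would contradict (3). Taking $\psi=\mathbf 1_G$ gives $\langle\phi_0,K\mathbf 1_G\rangle\le2\eta\mu(\phi_0)$. By Markov's inequality, the function $\phi=\phi_0\mathbf 1\{K\mathbf 1_G\le4\eta\}$ satisfies $\mu(\phi)\ge\delta p/4$. With $\beta=4q\eta$, we have for each $j$
$$K_j(x,G)\le\beta\ \text{ if }\phi(x)>0,\qquad K_j\phi(x)\le\beta\ \text{ if }x\notin G.\tag{4}$$

*The second model.* Put $\theta=1-\phi/2$, and define the symmetric function
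$$s(x,y)=\theta(x)^{\mathbf 1\{y\notin G\}}\,\theta(y)^{\mathbf 1\{x\notin G\}}.$$
It satisfies
$$1-\tfrac12\mathbf 1\{x\notin G\}\phi(y)\le\frac{s(x,y)}{\theta(x)}\le1+\mathbf 1\{\phi(x)>0,\ y\in G\}.$$
By (4) and the right-hand inequality, the measure
$$\frac{s(x,y)}{(1+\beta)\theta(x)}K_j(x,dy)$$
has mass at most one. Complete it to a probability $K'_j(x,dy)$ by an atom at $x$. Each $K'_j$ is symmetric with respect to $\mu'=\theta\mu/\mu(\theta)$.

By (4) and the left-hand inequality, $K_j(x,\cdot)$ and $K'_j(x,\cdot)$ have a common part of mass at least $(1-\beta/2)/(1+\beta)\ge1-2\beta$, for every $x$. The laws $\mu$ and $\mu'$ have the common part $\theta\mu$, whose mass is at least $1-p/2\ge1-2\beta$. Finally, with $t=\mu(\phi)/(2p)\ge\delta/8$,
$$\mu'(A)=p\,\frac{1-t}{1-pt}\le p\Big(1-\frac t2\Big)\le p\Big(1-\frac\delta{16}\Big).$$

*Comparison of the two runs.* We conclude by the classical two-point argument. Run an admissible algorithm in both models, with the same internal randomness, and couple the answers maximally as long as the runs agree. They separate with probability at most $2\beta\,\mathbb E[T]$. Since $\hat p\ge0$,
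$$(1+\varepsilon)\Big(1-\frac\delta{16}\Big)p\ge\mathbb E'[\hat p\wedge p]\ge\mathbb E[\hat p\wedge p]-2\beta p\,\mathbb E[T]\ge p\big(1-\varepsilon-2\beta\,\mathbb E[T]\big).$$
Thus $8q\eta\,\mathbb E[T]\ge\delta/16-2\varepsilon\ge\varepsilon$. Let $\eta$ decrease to $\eta_\delta$. □

### Proof of Theorem 2

Set
$$\delta=\varepsilon/50,\qquad\eta=\eta_\delta/2\ge p/2,\qquad\xi=\varepsilon/(60\ell).$$
Choose $\psi\in\Psi$ such that $A^\circ=A\cap\{K\psi\ge\eta\}$ has probability $p^\circ\ge(1-\delta)p$.

Define $r\in(\rho,1)$ by $1-r^2=\gamma/\ell^2$. Let $H$ be the least odd integer with $r^{2(H-1)}\le1/(2\ell)$, so that $H\le C\ell^2\log(2\ell)/\gamma$. The first lemma constructs the paths.

**Lemma 1** *There exist random vectors $W_0,\dots,W_H$ with absolutely continuous laws, functions $F_0,\dots,F_H\ge1$ with $\mu(F_i)\le2$, and an event $\mathcal G$ of probability at least $1-\xi$, such that:*

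(a) *$W_0$ has law $\mu_{A^\circ}$;*

(b) *$\mathbb P(W_H\in S)\le e\sqrt{\mu(S)}$ for every Borel set $S$;*

(c) *for $0\le t<H$, $0\le i\le t+1$ and every measurable $g\ge0$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac{g(W_t,W_{t+1})}{F_i(W_i)}\Big]\le\frac C\eta\,Q(g).$$

*Proof* We first define a reference law $\mathbb P_0$. Let $J$ be uniform on $\{1,\dots,q\}$. Given $J$, let $(W_i)$ be centered Gaussian with
$$\operatorname{Cov}(W_i,W_t)=\begin{cases}r^{|i-t|}I_d&\text{if }i-t\text{ is even},\\(\rho_J/r)\,r^{|i-t|}I_d&\text{if }i-t\text{ is odd}.\end{cases}$$
This is a covariance, as a product of two positive semidefinite kernels, because $\rho_J<r$. Under $\mathbb P_0$, each pair $(W_t,W_{t+1})$ has law $Q$.

Let $\mathbb P$ have density
$$D=\frac{\mathbf 1_{A^\circ}(W_0)\,\psi(W_1)}{p^\circ\,K\psi(W_0)}$$
with respect to $\mathbb P_0$. Since $\mathbb E_0[D\mid W_0]=\mathbf 1_{A^\circ}(W_0)/p^\circ$, this is a probability and (a) holds.

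Put $F_0=1+\mathbf 1_A/p$ and $F_1=1+\psi/p$. Both take their values in $[1,e^\ell]$, and
$$D\le\frac2\eta\min\{F_0(W_0),F_1(W_1)\},\qquad D\le\frac4{p^2}\le e^{2\ell}.\tag{5}$$

Write $\bar\imath\in\{0,1\}$ for the parity of $i$. Given $J$, the residual $U_i=W_{\bar\imath}-r^{i-\bar\imath}W_i$ is uncorrelated with every $W_t$, $t\ge i$, and its law does not depend on $J$. Hence there is a function $F_i\ge1$, with $\mu(F_i)\le2$, such that
$$\mathbb E_0\big[F_{\bar\imath}(W_{\bar\imath})\mid J,W_i,W_{i+1},\dots,W_H\big]=F_i(W_i).$$
Together with (5), this proves (c) for $i\le t$, even without the indicator. The case $i=1$, $t=0$ follows directly from (5).

Now let $i=t+1\ge2$. Given $(J,W_i)$, the vectors $U_i$ and $W_{i-1}-\rho_JW_i$ are centered Gaussian under $\mathbb P_0$, with coordinatewise correlation
$$\frac{\rho_J\,r^{i-\bar\imath-2}(1-r^2)}{\sqrt{1-r^{2(i-\bar\imath)}}\sqrt{1-\rho_J^2}}\le\sqrt{\frac{1-r^2}\gamma}=\frac1\ell.$$
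Let $\Gamma_i=\mathbb E_0[F_{\bar\imath}(W_{\bar\imath})\mid J,W_{i-1},W_i]$. Apply (1) conditionally on $(J,W_i)$, with $a=1+1/\ell$ and $b=1+\ell$. Since $F_{\bar\imath}^{\,a}\le eF_{\bar\imath}$ and $F_i\ge1$, the conditional $L^{1+\ell}$ norm of $\Gamma_i$ is at most $eF_i(W_i)$.

For a constant $C_1>e$, let $\mathcal G_i=\{\Gamma_i\le C_1F_i(W_i)\}$ and $\mathcal G=\bigcap_{i\ge2}\mathcal G_i$. Markov's inequality and (5) give
$$\mathbb P(\mathcal G^c)\le He^{2\ell}(e/C_1)^\ell.$$
As $H/\xi\le Ce^{2\ell}$ and $\ell\ge1$, this is at most $\xi$ for a large absolute $C_1$. Moreover, by (5),
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{g(W_{i-1},W_i)}{F_i(W_i)}\Big]\le\frac2\eta\,\mathbb E_0\Big[\mathbf 1_{\mathcal G_i}\frac{\Gamma_i}{F_i(W_i)}\,g(W_{i-1},W_i)\Big]\le\frac{2C_1}\eta Q(g).$$
This completes (c).

Finally, as $H$ is odd, $W_H-r^{H-1}W_1$ is independent of $(J,W_0,W_1)$ under $\mathbb P_0$. It remains so under $\mathbb P$, with the same Gaussian law. Under $\mathbb P$, the $\mu$-density of $W_1$ is bounded by $e^{2\ell}$, so its $L^{1+1/(2\ell)}$ norm is at most $e$. By (1) and the choice of $H$, the density of $W_H$ has $L^2$ norm at most $e$. This implies (b). □

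If $p^\circ>\xi^2$, then Proposition 1 with $n=1$ and $N=\lceil\xi^{-4}\rceil$ already proves the theorem. Otherwise put $\lambda_k=2^{-k}/p^\circ$, and let $n-1$ be the largest $k$ with $\lambda_k\ge\xi^{-2}$. Then $n-1\le2\ell$.

The second lemma stops the paths under the ceilings $\lambda_k$. It adapts the filling scheme of Chacon and Ornstein (1960) and Rost (1971).

**Lemma 2** *After adding auxiliary randomness, there exist random indices $\tau_0\le\dots\le\tau_{n-1}$ in $\{0,\dots,H\}\cup\{\infty\}$ and functions $\mathbf 1_{A^\circ}=w_0\le\dots\le w_{n-1}\le1$ such that:*

(a) *$\mathbb P(\tau_k<\infty,\ W_{\tau_k}\in dx)=\lambda_kw_k(x)\mu(dx)$;*

(b) *almost surely, $w_k(W_t)=1$ for $t=0$ and for every $t\le H$ with $t<\tau_k$;*

(c) *$\mathbb P(\tau_k=\infty)\le3\xi$.*

*Proof* Take $\tau_0=0$, and suppose that stage $k$ is constructed. Toss a fair coin. If it shows heads and $\tau_k<\infty$, stop the path at $\tau_{k+1}=\tau_k$. This deposits the density $\lambda_{k+1}w_k$.

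Then treat $t=0,\dots,H$ in turn. Let $u\le\lambda_{k+1}$ be the density deposited so far at this stage. Let $v$ be the density of $W_t$ on the event that $\tau_k\le t$ and the path has not yet been stopped at this stage. On this event, stop the path at $\tau_{k+1}=t$ with probability $\min\{1,(\lambda_{k+1}-u)/v\}$, evaluated at $W_t$. The deposited density becomes $\min\{\lambda_{k+1},u+v\}$, and a path continues only from a point where it has reached $\lambda_{k+1}$.

Paths that are never stopped get $\tau_{k+1}=\infty$. Let $\lambda_{k+1}w_{k+1}$ be the final deposited density. Then $w_{k+1}\ge w_k$, and (a) and (b) hold.

By (a), $\mu(w_k=1)\le1/\lambda_k\le\xi^2$. By (b), $\tau_k=\infty$ implies $w_k(W_H)=1$. So (c) follows from Lemma 1(b). □

*From the functions $w_k$ to sets.* Take
$$N=\lceil\xi^{-4}\rceil,\qquad m=\lceil C_2H^4/(\eta\xi^3)\rceil,$$
where the absolute constant $C_2$ is chosen below. Give $\mathbb R^d\times[0,1]$ the product of $\mu$ and Lebesgue measure. Let $\tilde K$ be the kernel on this space which moves the first component by $K$ and redraws the second uniformly.

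The operator $K$ is compact on $L^2(\mu)$, since its eigenvalues on the Hermite basis tend to zero. There is therefore a finite partition of $\mathbb R^d$, refining $\{A,A^c\}$, whose conditional expectation operator $\Pi$ satisfies $\|K-\Pi K\Pi\|\le p/(8m)$.

Atomless standard measure spaces of equal finite mass are isomorphic modulo null sets. We use this to identify each cell $S$ of the partition with $S\times[0,1]$, and thus $\mathbb R^d$ with $\mathbb R^d\times[0,1]$. The identification preserves the measure and the event $A$. Both $K$ and $\tilde K$ are then within $p/(8m)$ of the same operator $\Pi K\Pi$, so
$$\|K-\tilde K\|\le p/(4m).\tag{6}$$

Define the following subsets of $\mathbb R^d$:
$$B_k=\{(x,u):u<w_k(x)\},\qquad S_k=A\cup B_k,\qquad A_{n-k}=S_k\quad(0\le k<n).$$
They are nested, and $S_0=A$ after a change on a null set. By Lemma 2,
$$\frac1{2\lambda_k}\le\mu(B_k)\le\frac1{\lambda_k},\qquad\mu(S_k\setminus B_k)\le\delta p\le\frac1{\lambda_k}.\tag{7}$$
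In particular $\mu(S_{k+1})\le3/\lambda_k$. It follows that $p_0\ge\xi^2/4$ and that $p_k\ge1/6$ for $k\ge1$.

*One level.* Fix $k\le n-2$, and write $S=S_{k+1}$. Let $M$ be the kernel used by Algorithm 1 on $S$. Let $f=M^mf_0$ with $|f_0|\le1$, extended by zero outside $S$. We must bound $|\mu_{S_k}(f)-\mu_S(f)|$.

Since $K$ is positive semidefinite, so is $M$. The spectral theorem and the inequality $z^{2m}(1-z)\le1/(2m)$ on $[0,1]$ give
$$\iint_{S\times S}(f(x)-f(y))^2\,Q(dx,dy)=2\mu(S)\,\mu_S\big(f\,(I-M)f\big)\le\frac{\mu(S)}m.$$
The left side equals $2\langle f^2,K\mathbf 1_S\rangle-2\langle f,Kf\rangle$. By (6), replacing $K$ by $\tilde K$ changes it by at most $p/m$. Hence, for $h\in\{k,k+1\}$, the function
$$g_h(x,y)=\int_0^{w_h(x)}\!\!\int_0^{w_h(y)}\big(f(x,u)-f(y,v)\big)^2\,dv\,du$$
satisfies $Q(g_h)\le2\mu(S)/m\le6/(\lambda_km)$.

Let $V_0,\dots,V_H$ be independent uniform variables on $[0,1]$, independent of everything else. Set
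$$Y_t^h=\big(W_t,\,V_tw_h(W_t)\big),\qquad\Delta_t^h=f(Y_{t+1}^h)-f(Y_t^h).$$
Given $\tau_h<\infty$, the point $Y_{\tau_h}^h$ has law $\mu_{B_h}$, by Lemma 2(a).

On $\{\tau_{k+1}<\infty\}$, let $\sigma=\max(\tau_k-1,0)$. By Lemma 2(b), $Y_\sigma^k=Y_\sigma^{k+1}$. Therefore
$$\Delta:=f(Y_{\tau_{k+1}}^{k+1})-f(Y_{\tau_k}^k)=\sum_{t=\sigma}^{\tau_{k+1}-1}\Delta_t^{k+1}-\sum_{t=\sigma}^{\tau_k-1}\Delta_t^k,\tag{8}$$
and there are at most $H+1$ terms on the right.

Put $\bar F=\sum_iF_i$ and $b=2(H+1)/\xi$. By Lemma 2(a),
$$\mathbb P\big(\tau_h<\infty,\ \bar F(W_{\tau_h})>b\lambda_hw_h(W_{\tau_h})\big)\le\mu(\bar F)/b\le\xi.$$
Let $\mathcal E$ be the event obtained from $\mathcal G\cap\{\tau_{k+1}<\infty\}$ by removing these two exceptional events, for $h=k$ and $h=k+1$. We claim that on $\mathcal E$, every pair $(t,h)$ occurring in (8) satisfies
$$1\le b\lambda_k\,w_h(W_t)\,w_h(W_{t+1})\sum_{i=0}^{t+1}\frac1{F_i(W_i)}.$$
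Indeed, $w_h(W_t)=1$ because $t<\tau_h$. If $t+1=\tau_h$, the term $i=t+1$ suffices. If $t+1<\tau_h$, then $w_h(W_{t+1})=1$ as well, and the term $i=\tau_k\le t+1$ suffices.

Apply the Cauchy-Schwarz inequality to (8), insert the claim, and integrate out the $V_t$. By Lemma 1(c),
$$\mathbb E[\mathbf 1_{\mathcal E}\Delta^2]\le(H+1)\,b\lambda_k\sum_{h=k}^{k+1}\sum_{t=0}^{H-1}\sum_{i=0}^{t+1}\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{g_h(W_t,W_{t+1})}{F_i(W_i)}\Big]\le\frac{CH^4}{\xi\eta m}.$$
This is at most $\xi^2$ if $C_2$ is large enough. The event $\{\tau_{k+1}<\infty\}\setminus\mathcal E$ has probability at most $3\xi$, and $|\Delta|\le2$. Hence $\mathbb E[|\Delta|;\tau_{k+1}<\infty]\le7\xi$.

For $h\in\{k,k+1\}$, the measure $\mathbb P(Y_{\tau_h}^h\in\cdot\,,\ \tau_{k+1}<\infty)$ is dominated by $\mu_{B_h}$ and has mass at least $1-3\xi$. Consequently $|\mu_{B_k}(f)-\mu_{B_{k+1}}(f)|\le13\xi$. By (7), we also have $|\mu_{S_h}(f)-\mu_{B_h}(f)|\le4\delta p\lambda_h\le8\delta\,2^{-h}$. Altogether,
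$$|\mu_{S_k}(f)-\mu_{S_{k+1}}(f)|\le13\xi+12\,\delta\,2^{-k}.$$

*Conclusion.* In Proposition 1, the term $(Np_0)^{-1/2}$ is at most $2\xi$, and each other term $(Np_k)^{-1/2}$ is at most $\xi$. Thus
$$\mathbb E|\hat p/p-1|\le2\xi+14(n-1)\xi+24\delta\le30\ell\xi+24\delta\le\varepsilon.$$
The budget is at most $C\ell H^4/(\eta\xi^7)$, and $H^4\le C\ell^9/\gamma^4$. This gives the stated bound. □

### Proof of Proposition 2

Let $\psi\in\Psi$. By Hölder's inequality and (1), with $a=1+\rho_j$ and $b=1+1/\rho_j$,
$$\langle\mathbf 1_A,K_j\psi\rangle\le\|\mathbf 1_A\|_{1+\rho_j}\|\psi\|_{1+\rho_j}\le p^{2/(1+\rho_j)}\le p^{1+\kappa}.$$
If $K\psi\ge\eta$ on at least half of $A$, then $\eta p/2\le p^{1+\kappa}$. So $\eta_\delta\le2p^\kappa$, and Theorem 1 gives the bound on $T_*$.

For the half-space $A=\{x_1\ge L\}$, take $\psi=\mathbf 1_A$ and keep only the kernel with $\rho_j=\rho$. For every $x\in A$,
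$$K\psi(x)\ge\frac1q\,\mathbb P\big(\mathcal N(0,1)\ge\sqrt\kappa\,L\big)\ge\frac{c\,e^{-\kappa L^2/2}}{q(1+L)}.$$
Since $L\ge0$ and $p\le e^{-L^2/2}$, the result follows. □

### Proof of Proposition 3

On $\{0,\dots,3s\}$, let $\mu(i)$ be proportional to $2^{-i}$ for $i\le2s$, and to $2^{i-4s}$ for $i\ge2s$. Let $K$ be the Metropolis kernel with proposals $i\pm1$, and let $A=\{3s\}$. All transitions between neighbors have probability at least $1/4$, and
$$2^{-s}/3\le p\le2^{-s},\qquad\mu(2s)=2^{-s}p,\qquad\mu(\{2s,\dots,3s\})\le2p.$$

*An admissible algorithm.* Multiply the following independent averages of $N$ observations:

- the frequency of the state $0$ under $\mu$;
- for each $i<3s$, the frequency of the transition $i\to i+1$;
- for each $i<3s$, the mean number of trials needed to observe $i+1\to i$, each count being capped at $\lceil C\log(s/\varepsilon)\rceil$.

In any model, the expectation $v_i$ of a capped count satisfies $K'(i+1,i)v_i\le1$. Hence
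$$\mu'(i)K'(i,i+1)v_i=\mu'(i+1)K'(i+1,i)v_i\le\mu'(i+1),$$
and (i) follows by induction on $i$. In the true model, the caps cause a total relative bias of at most $\varepsilon/2$, and each factor has relative variance at most $C/N$. So (ii) holds with $N=\lceil Cs/\varepsilon^2\rceil$, at an expected cost of at most $Cs^2/\varepsilon^2$.

*Splitting.* Consider Algorithm 1 with any levels and with budget $T$. Let $\hat p_{\rm via}$ be the contribution to $\hat p$ of the final particles whose ancestral line visits the state $2s$. The induction leading to (2) applies equally to ancestral lines. It shows that $\mathbb E[\hat p_{\rm via}]$ is the probability that a single particle, killed instead of replaced, survives all the selections and visits $2s$.

At each time, the law of this killed particle is dominated by $\mu$. Thus $\mathbb E[\hat p_{\rm via}]\le T\mu(2s)$. Moreover $\hat p=\hat p_{\rm via}$ unless some initial particle lies beyond $2s$, which has probability at most $2pT$. Therefore
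$$\mathbb E[\hat p\wedge p]\le T2^{-s}p+2p^2T\le3\cdot2^{-s}Tp.$$
Condition (ii) requires the left side to be at least $p/2$, so $T\ge2^s/6\ge1/(18p)$. □

### Proof of Theorem 3

By Theorems 1 and 2, it suffices to show that $\eta_\delta=p^{\chi(a)+o(1)}$ for each fixed $\delta$. The density of $K(x,\cdot)$ with respect to $\mu$ is
$$k(x,y)=\gamma^{-d/2}\exp\Big(\frac{\|x\|^2}2-\frac{\|x-\rho y\|^2}{2\gamma}\Big).\tag{9}$$
Let $R=\sqrt{2\log(1/p)}$. Outside a set of vanishing $\mu_A$-probability we have $\|x\|=(a+o(1))R$. The estimates below are uniform in such $x$. By (9),
$$p\max_{\|y\|\le R}k(x,y)=p^{\chi(a)+o(1)}.$$

For every $\psi\in\Psi$,
$$K\psi(x)\le p\max_{\|y\|\le R}k(x,y)+K(x,\{\|y\|>R\}).$$
The Gaussian tail bound shows that the last term is at most $p^{(1-\rho a)^2/\gamma+o(1)}$. Since
$$\frac{(1-\rho a)^2}\gamma=1-a^2+\frac{(a-\rho)^2}\gamma\ge\chi(a),$$
we obtain $\eta_\delta\le p^{\chi(a)+o(1)}$.

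Conversely, let $\psi(y)=R^{-d}\,p\,e^{\|y\|^2/2}\mathbf 1\{\|y\|\le R\}$. This function belongs to $\Psi$, because $R\ge1$ and the unit ball has volume at most $(2\pi)^{d/2}$. It satisfies
$$K\psi(x)=\frac{p}{(2\pi)^{d/2}R^d}\int_{\|y\|\le R}k(x,y)\,dy.$$
Restrict the integral to a unit ball which is contained in $\{\|y\|\le R\}$ and contains the maximizer of $k(x,\cdot)$ on that set. On this ball, $\log k(x,\cdot)$ varies by $O(R)=o(\log(1/p))$. Hence $K\psi(x)\ge p^{\chi(a)+o(1)}$, which gives the matching lower bound on $\eta_\delta$. □
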